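\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mb}{\bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\pim}{\pi_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The price of uniformity in max-affine regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider uniform guarantees for max-affine regression, in which one set of
covariates must serve every ground truth whose $k$ affine pieces each attain the
maximum with Gaussian probability at least $\pim$. A fixed ground truth in $d$
dimensions is determined by $O(d/\pim)$ noiseless Gaussian observations. We prove
that in high dimension a uniform guarantee needs $\Omega(kd/\pim)$ observations,
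wherever the covariates are placed and however accurate the initialization is.
For Gaussian covariates the exact order is
$(d/\pim)\left(\log(1/\pim)+k\log\log(1/\pim)\right)$, and a suitably initialized
trimmed subgradient method converges linearly at this sample size. For balanced
models the uniform sample complexity is thus $\Theta(k^2d\log\log k)$, compared
with $O(kd)$ for a fixed model and $\tilde O(k^{16}d)$ in the uniform theorem of
Kim and Lee for gradient descent. The upper bound rests on a new
anti-concentration inequality for polytopes of small Gaussian measure.
\end{abstract}

\section{Introduction}

A \emph{max-affine} model with $k$ pieces is a function on $\R^d$ of the form
\begin{equation}\label{eq:model}
f_{\mb\beta}(\mb x)=\max_{j\in[k]}\ip{\mb\xi}{\mb\beta_j},\qquad
\mb\xi=[\mb x;\,1],\quad \mb\beta_j=[\mb\theta_j;\,b_j].
\end{equation}
It includes real phase retrieval and serves as a parametric form of convex
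regression \cite{MB}. The task is to recover $\mb\beta^\star$, up to a permutation
of its blocks, from the responses $y_i=f_{\mb\beta^\star}(\mb x_i)$ on a
\emph{design} $\mb x_1,\dots,\mb x_n$. Ghosh et al.\ \cite{GPGR} proved local
convergence of alternating minimization (AM), and Kim and Lee \cite{KL} did so for
gradient descent (GD) and its stochastic version (SGD).

The theorems of Kim and Lee are \emph{uniform}: on one event of high probability
they hold for all admissible $\mb\beta^\star$, including those chosen after the
covariates are seen. For balanced models and Gaussian covariates they require
$\tilde O(k^{16}d)$ observations. In their experiments, where the ground truth is
drawn at random, the threshold is roughly linear in $kd$. The model has $k(d+1)$
parameters, and uniformity costs only a factor of two in phase retrieval, so one
might attribute the whole gap to the proofs. We therefore ask:
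\begin{quote}
How many observations does a uniform guarantee need?
\end{quote}
The answer is quadratic in $k$. The region in which one piece attains the maximum
has up to $k-1$ facets, so nearly all the parameters can be spent on steering that
one region around the data.

\subsection{Main results}

Let $\gamma$ be the standard Gaussian measure. The $j$th \emph{cell} of
$\mb\beta$ is the closed set
$\mathcal C_j=\{\mb x:\ip{\mb\xi}{\mb\beta_j}=f_{\mb\beta}(\mb x)\}$. Fix $k\ge3$
and $0<\pim\le1/k$, and put
\[
\mathcal B=\Big\{\mb\beta\in\R^{k(d+1)}\text{ with distinct blocks}:
\min_j\gamma(\mathcal C_j)\ge\pim\Big\},\qquad L=\log(e/\pim).
\]
The \emph{separation} of $\mb\beta$ is $\min_{j\ne l}\|\mb\theta_j-\mb\theta_l\|$.
A design \emph{determines} $\mb\beta^\star$ if every $\mb\beta\in\R^{k(d+1)}$ with
the same responses is a permutation of $\mb\beta^\star$. It is \emph{locally
ambiguous} if some $\mb\beta^\star\in\mathcal B$ is a limit of other members of
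$\mathcal B$ with the same responses and the same separation. Rescaling gives this
separation any prescribed value. Two close ground truths admit a common initial
estimate, so local ambiguity excludes every uniform local convergence theorem.

\begin{theorem}[Informal]
In high dimension, every design with at most $ckd/\pim$ points is locally
ambiguous.
\end{theorem}

\begin{theorem}[Informal]
In high dimension, the number of Gaussian observations needed to determine all of
$\mathcal B$ is of order
\begin{equation}\label{eq:nstar}
n_\star=\frac{d\,(L+k\log L)}{\pim}.
\end{equation}
With $O(n_\star)$ observations, a suitably initialized first-order method
converges linearly for all ground truths simultaneously.
\end{theorem}

When $\pim=1/k$, the best design thus has between $ck^2d$ and $Ck^2d\log\log k$
points, and the latter order is exact for Gaussian sampling.

\subsection{Related Work}

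\noindent\textbf{Relation to max-affine regression: }
Ghosh et al.\ \cite{GPGR} give both a theorem for a fixed ground truth and a
uniform theorem. The analysis of \cite{KL} has been extended to sparse models
\cite{KKL} and to differences of max-affine functions \cite{KL26}. These bounds
are nearly optimal in $d$ for fixed $k$. We know of no earlier lower bound
showing that uniformity changes the dependence on $k$.\\

\noindent\textbf{Relation to phase retrieval and group testing: }
In real phase retrieval, $d+1$ generic measurements determine almost every signal
and $2d-1$ determine all of them \cite{BCE}. Max-affine regression behaves more
like non-adaptive group testing with $k$ defectives, where the number of tests
grows from linear to nearly quadratic in $k$ when one design must serve all inputs
\cite{DR}. Chen et al.\ \cite{CLTZ} recently found such a gap in sparse recovery
with $\ell_\infty$ error.\\

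\noindent\textbf{Relation to $\epsilon$-nets and the negative perceptron: }
The classical $\epsilon$-net argument \cite{HW}, applied to intersections of $k$
half-spaces, gives the upper bound $O(kdL/\pim)$. The lower bound on the VC
dimension of this class \cite{CMK} uses specially constructed point sets. For a
single half-space and Gaussian points, an iterated logarithm appears in the
threshold of Montanari, Zhong and Zhou \cite{MZZ}. Montanari and Zhou \cite{MZ}
apply the second moment method to projections onto several directions, as we do.\\

\noindent\textbf{Relation to Gaussian anti-concentration: }
A polytope with $k$ facets has Gaussian surface area $O(\sqrt{\log k})$ (Nazarov;
see \cite{KOS}) and total convex influence $O(\log k)$ \cite{DNS}. These bounds
are additive, so they lose a factor $1/\pim$ on a small cell.
Lemma~\ref{lem:dilation} is a multiplicative counterpart, suggested by analogy
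with the satisfiability coding lemma \cite{PPZ}.

\subsection{Organizations and Notations}

Sections~\ref{sec:any} and~\ref{sec:gauss} treat arbitrary and Gaussian designs.
Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:disc} lists
what remains open. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $B$ for the unit ball,
and $\phi,\Phi$ for the standard normal density and distribution function. A
\emph{frame} is an orthonormal family. The class $\mathcal P_k$ consists of the
intersections of at most $k$ closed half-spaces. The letters $c,C$ denote positive
absolute constants whose values can change between occurrences, and $\asymp$ is
equality up to such constants. We often use $L\ge2$ and $k\le e^L$.

\section{Identifiability analysis of arbitrary designs}\label{sec:any}

The baseline is a ground truth that does not depend on the design.

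\begin{remark}\label{rem:fixed}\normalfont
For fixed $\mb\beta^\star\in\mathcal B$, a Gaussian design with
$n\pim\ge2(d+2)$ determines $\mb\beta^\star$ with probability at least
$1-ke^{-n\pim/8}$. Indeed, with this probability each cell has at least $d+2$
interior points. An affine function that is not a true piece agrees with
$f_{\mb\beta^\star}$ on a null set. Conditioning on $d+1$ observations shows that
almost surely no such function interpolates $d+2$ of them. A model that omits
$a\ge1$ true pieces has at most $a$ other pieces, and these cannot interpolate the
$a(d+2)$ or more observations in the omitted cells.
\end{remark}

The next theorem shows that uniformity costs a further factor of $k$.

\begin{theorem}\label{thm:any}
There are absolute constants $c,C>0$ such that, if $d\ge Ck\log^2k$ and
\[
n\le\frac{c\,kd}{\pim},
\]
then every design $\mb x_1,\dots,\mb x_n\in\R^d$ is locally ambiguous.
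\end{theorem}
\begin{proof}See Appendix~\ref{app:any}.\end{proof}

In particular, no analysis of GD, SGD or AM can give a uniform guarantee at the
sample size $O(kd)$ suggested by simulations. The hard models need not be
degenerate. For even $k$ and $\pim=1/k$, they are arbitrarily small perturbations
of $\max_{j\le k/2}|\ip{\mb u_j}{\mb x}|$ for a frame $(\mb u_j)$.

\section{Identifiability analysis of Gaussian designs}\label{sec:gauss}

For independent Gaussian covariates we obtain matching bounds.

\begin{theorem}\label{thm:gauss}
Let $\mb x_1,\dots,\mb x_n$ be independent with law $\gamma$, and let $n_\star$ be
as in \eqref{eq:nstar}. There are absolute constants $c,C>0$ with the following
properties.
\begin{enumerate}
\item[(a)] If $d\ge k$ and $n\ge Cn_\star$, then with probability at least
$1-3e^{-d}$ the design determines every $\mb\beta^\star\in\mathcal B$.
\item[(b)] If $d\ge C\max(k,L^5)$ and $n\le cn_\star$, then with probability at
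least $0.9$ the design is locally ambiguous.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

We make three comments.
\begin{itemize}
\item First, when $\pim$ is at least a fixed power of $1/k$, the condition on the
dimension reduces to $d\gtrsim k$, and $n_\star$ is of order $kd\log\log k/\pim$.
By Theorem~\ref{thm:any}, once $d\ge Ck\log^2k$ no design improves on this by more
than a factor of order $\log\log k$.
\item Second, part (a) is global and makes no assumption on the shapes of the
cells. The competing model need not belong to $\mathcal B$.
\item Third, the two terms of \eqref{eq:nstar} have different origins. The term
$dL$ comes from directions in which a cell is thin, and it is paid once for the
whole cell. In the other directions a facet matters only up to accuracy
$L^{-O(1)}$, which costs $d\log L$ per facet.
\end{itemize}

\section{Convergence analysis of a trimmed subgradient method}\label{sec:alg}

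A ground truth chosen from the design can put many observations close to the
boundaries of its cells. We therefore discard near ties and use the absolute loss,
whose tolerance of sparse errors is well known \cite{CT}. Given an initial
estimate $\mb\beta^0$ and a lower bound $\kappa$ on the separation, set
\[
\tau=\frac{\kappa\pim}{2k},\qquad
I_j=\{i:\ip{\mb\xi_i}{\mb\beta^0_j-\mb\beta^0_l}>\tau\text{ for all }l\ne j\}.
\]
The method updates each block by
\begin{equation}\label{eq:update}
\mb\beta_j^{t+1}=\mb\beta_j^t-\frac{\mu_t}{n}\sum_{i\in I_j}
\operatorname{sign}\big(\ip{\mb\xi_i}{\mb\beta_j^t}-y_i\big)\,\mb\xi_i ,
\end{equation}
with geometrically decaying steps as in Goffin \cite{Gof}.

\begin{theorem}\label{thm:alg}
There are absolute constants $c,c',C>0$ such that, for a Gaussian design with
$d\ge k$ and $n\ge Cn_\star$, the following holds with probability at least
$1-6e^{-d}$. For $\kappa>0$ and $\sigma\ge0$, put
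\[
\lambda=c'\pim^2,\qquad \rho=\frac{c\pim^3}{k},\qquad
r_t=\max\Big\{(1-\lambda^2/8)^{t/2}\kappa\rho,\ \frac{8\sigma}{\lambda}\Big\}.
\]
For all $\mb\beta^\star\in\mathcal B$ with separation at least $\kappa$, all
responses $y_i=f_{\mb\beta^\star}(\mb x_i)+z_i$ with $\sum_i|z_i|\le n\sigma$, and
all $\mb\beta^0$ with $\|\mb\beta^0-\mb\beta^\star\|\le\kappa\rho$, the iterates
\eqref{eq:update} with $\mu_t=\lambda r_t/4$ satisfy
\[
\max_{j\in[k]}\|\mb\beta_j^t-\mb\beta_j^\star\|\le r_t\qquad\text{for all }t\ge0.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

For $\sigma=0$ this is linear convergence to the ground truth, at a sample size
that is optimal in the range of Theorem~\ref{thm:gauss}(b). For noiseless Gaussian
observations, \cite[Theorem~2.1]{KL} requires $\tilde O(k^4\pim^{-12}d)$ samples
and an initial error of order at most $\kappa\pim^6/k^2$ in each block. That
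theorem covers more covariate distributions, however, and gives consistency under
stochastic noise.

\section{Discussion}\label{sec:disc}

Part of the gap between the uniform theory of max-affine regression and its
simulations is unavoidable. For Gaussian covariates, uniformity multiplies the
sample size $d/\pim$ by a factor of order $L+k\log L$, and no design lowers this
factor below order $k$. We have not determined where the best design lies between
these bounds. Theorem~\ref{thm:alg} assumes an initial estimate, and we do not know
whether untrimmed GD or SGD converges uniformly from $O(n_\star)$ observations.

\begin{thebibliography}{99}\small
\bibitem{AHA} F.~Aurenhammer, F.~Hoffmann, B.~Aronov. Minkowski-type theorems and
least-squares clustering. \emph{Algorithmica} 20, 1998.
\bibitem{BCE} R.~Balan, P.~Casazza, D.~Edidin. On signal reconstruction without
phase. \emph{Appl. Comput. Harmon. Anal.} 20, 2006.
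\bibitem{Bog} V.~Bogachev. \emph{Gaussian Measures}. AMS, 1998.
\bibitem{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, B.-H.~Vritsiou.
\emph{Geometry of Isotropic Convex Bodies}. AMS, 2014.
\bibitem{CT} E.~Cand\`es, T.~Tao. Decoding by linear programming. \emph{IEEE
Trans. Inform. Theory} 51, 2005.
\bibitem{CLTZ} Z.~Chen, J.~Li, K.~Tian, Y.~Zhu. Separating oblivious and adaptive
models of variable selection. arXiv:2602.16568, 2026.
\bibitem{CMK} M.~Csik\'os, N.~Mustafa, A.~Kupavskii. Tight lower bounds on the
VC-dimension of geometric set systems. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{DS} K.~Davidson, S.~Szarek. Local operator theory, random matrices and
Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
\bibitem{DNS} A.~De, S.~Nadimpalli, R.~Servedio. Gaussian approximation of convex
sets by intersections of halfspaces. arXiv:2311.08575, 2023.
\bibitem{DR} A.~D'yachkov, V.~Rykov. Bounds on the length of disjunctive codes.
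\emph{Probl. Peredachi Inf.} 18, 1982.
\bibitem{Fri} A.~Frieze. On the independence number of random graphs.
\emph{Discrete Math.} 81, 1990.
\bibitem{GPGR} A.~Ghosh, A.~Pananjady, A.~Guntuboyina, K.~Ramchandran. Max-affine
regression: provable, tractable, and near-optimal statistical estimation.
arXiv:1906.09255, 2019.
\bibitem{Gof} J.-L.~Goffin. On convergence rates of subgradient optimization
methods. \emph{Math. Program.} 13, 1977.
\bibitem{HW} D.~Haussler, E.~Welzl. $\epsilon$-nets and simplex range queries.
\emph{Discrete Comput. Geom.} 2, 1987.
\bibitem{KKL} H.~Kanj, S.~Kim, K.~Lee. Sparse max-affine regression.
arXiv:2411.02225, 2024.
\bibitem{KL26} H.~Kanj, K.~Lee. Locally near optimal piecewise linear regression
in high dimensions via difference of max-affine functions. arXiv:2605.06959, 2026.
\bibitem{KL} S.~Kim, K.~Lee. Max-affine regression via first-order methods.
arXiv:2308.08070, 2023.
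\bibitem{KOS} A.~Klivans, R.~O'Donnell, R.~Servedio. Learning geometric concepts
via Gaussian surface area. \emph{FOCS}, 2008.
\bibitem{KuLi} J.~Kuelbs, W.~Li. Metric entropy and the small ball problem for
Gaussian measures. \emph{J. Funct. Anal.} 116, 1993.
\bibitem{LLS} Y.~Li, P.~Long, A.~Srinivasan. Improved bounds on the sample
complexity of learning. \emph{J. Comput. System Sci.} 62, 2001.
\bibitem{MB} A.~Magnani, S.~Boyd. Convex piecewise-linear fitting. \emph{Optim.
Eng.} 10, 2009.
\bibitem{MZZ} A.~Montanari, Y.~Zhong, K.~Zhou. Tractability from
overparametrization: the example of the negative perceptron. \emph{Probab. Theory
Related Fields} 188, 2024.
\bibitem{MZ} A.~Montanari, K.~Zhou. Overparametrized linear dimensionality
reductions: from projection pursuit to two-layer neural networks.
arXiv:2206.06526, 2022.
\bibitem{PPZ} R.~Paturi, P.~Pudl\'ak, F.~Zane. Satisfiability coding lemma.
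\emph{FOCS}, 1997.
\end{thebibliography}

\appendix

\section{Tools}

The proofs use the following standard facts.

\begin{lemma}[\cite{Bog,BGVV,DS}]\label{lem:gauss}
Let $\mb g$ be a standard Gaussian vector.
\begin{enumerate}
\item[(a)] If $F$ is $\ell$-Lipschitz and $M$ is the mean or a median of
$F(\mb g)$, then $\P(F\ge M+t)$ and $\P(F\le M-t)$ are at most
$e^{-t^2/(2\ell^2)}$. Hence, if $\gamma(A)\ge e^{-D}$ with $D\ge1$, then
$\dist(\mb g,A)<C\sqrt D$ with probability at least $0.98$.
\item[(b)] With probability at least $1-2e^{-t^2/2}$, an $s\times d$ standard
Gaussian matrix has norm at most $\sqrt d+\sqrt s+t$ and, if $s\le d$, least
singular value at least $\sqrt d-\sqrt s-t$.
\item[(c)] Every Borel set satisfies
$\gamma(A+\mb v)\ge\gamma(A)^2e^{-\|\mb v\|^2}$. If $A$ is symmetric and convex,
then $e^{-\|\mb v\|^2/2}\gamma(A)\le\gamma(A+\mb v)\le\gamma(A)$.
\item[(d)] The measure $\gamma$, its restrictions to convex sets, and their affine
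images are log-concave. A nonnegative log-concave variable $Y$ with mean one
satisfies $\P(Y>t)\le Ce^{-ct}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sphere}
Let $\mb u$ be uniform on the unit sphere of $\R^N$, with first coordinate $u_1$.
\begin{enumerate}
\item[(a)] We have $\P(\sqrt N|u_1|\ge c)\ge1/2$, and the even moments of
$\sqrt Nu_1$ are at most the standard Gaussian ones. For $N\ge4$, its density is
at most $C\phi$ everywhere and at least $c\phi$ on $[-N^{1/4},N^{1/4}]$.
\item[(b)] Let $D\ge\max(N,16)$, and let $Y$ be the squared norm of the projection
of $\mb u$ on a subspace of dimension $a\ge D/2$. Then $\E Y^{-D/8}\le C^D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is trivial for $N=1$, and otherwise follows because the density is
proportional to $(1-y^2/N)^{(N-3)/2}$. For (b), $\chi_a^2$ has the law of
$Y\chi_N^2$ with independent factors. With $s=D/8$ we have
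$\E(\chi_a^2)^{-s}=2^{-s}\Gamma(a/2-s)/\Gamma(a/2)\le(C/D)^s$, while
$\E(\chi_N^2)^{-s}\ge D^{-s}$ by Jensen's inequality.
\end{proof}

\begin{lemma}[\cite{LLS}]\label{lem:vc}
Consider a class of sets of VC dimension $V$, and let $0<q<1$. If
$nq\ge C(V\log(e/q)+t)$, then with probability at least $1-e^{-t}$ each member of
measure at most $q$ contains at most $2nq$ of $n$ independent samples.
\end{lemma}

\section{Supporting lemmas}

\subsection{Sparse cells}

Call a cell \emph{sparse} if the design points in it span a linear subspace of
dimension at most $d/2$. Both lower bounds are proved by finding such a cell. The
next proof uses the variational description of cell measures from \cite{AHA}.

\begin{lemma}\label{lem:sparse}
If $d\ge2k+4$ and some $\mb\beta\in\mathcal B$ has a sparse cell, then the design
is locally ambiguous.
\end{lemma}
\begin{proof}
Let $\mathcal C_1$ be sparse and put $\pi_j=\gamma(\mathcal C_j)$. The vectors
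orthogonal to all slopes and to the design points in $\mathcal C_1$ form a space
$W$ of dimension at least two. For a unit vector $\mb v\in W$ and $\delta\ge0$,
let $\mb\theta_1'=\mb\theta_1+\delta\mb v$ and $\mb\theta_j'=\mb\theta_j$ for
$j>1$. On the hyperplane $\sum_ja_j=\sum_jb_j$, consider
\[
\Psi_\delta(\mb a)=\E\max_j\big(\ip{\mb\theta'_j}{\mb x}+a_j\big)-\sum_j\pi_ja_j,
\qquad\mb x\sim\gamma .
\]
This convex function does not depend on $\mb v$, by rotation invariance. It is
coercive because $\Psi_\delta(\mb a)\ge\pim(\max_ja_j-\min_ja_j)$. Its partial
derivatives are the cell measures minus the $\pi_j$. Its minimizers are therefore
the intercepts for which the cells have measures $\pi_j$.

The only minimizer of $\Psi_0$ is $\mb b$. Indeed, if $\mb a$ is another, then
$\Psi_0$ is constant on the segment between them, so at almost every $\mb x$ the
same index attains both maxima. The difference of the two models is then
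continuous and takes finitely many values. It is thus constant, and $\mb a=\mb b$.

Since $|\Psi_\delta-\Psi_0|\le\delta$, minimizers $\mb b(\delta)$ of $\Psi_\delta$
tend to $\mb b$. Fix $\delta>0$ so small that, for every $\mb v$, the first piece
of the model $(\mb\theta',\mb b(\delta))$ is inactive at the design points outside
$\mathcal C_1$. At the remaining design points its value does not depend on
$\mb v$. As $\mb v$ ranges over the unit sphere of $W$, these models lie in
$\mathcal B$ and have the same responses and the same separation.
\end{proof}

\subsection{Polytopes of small Gaussian measure}

Throughout this subsection, $P\in\mathcal P_k$ and $\gamma(P)\ge e^{-L}$. Let
$\bar{\mb x}$ be the mean of $\gamma(\cdot\mid P)$. It is interior to $P$, so we
may write
\[
P=\bar{\mb x}+P_0,\qquad P_0=\{\mb x:\ip{\mb a_j}{\mb x}\le1\text{ for }j\in[k]\}.
\]

\begin{lemma}\label{lem:normal}
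We have $\|\bar{\mb x}\|^2\le2L$ and $\gamma(P_0)\ge e^{-4L}$. There is a
symmetric convex set $\mathcal D\subset CL\cdot P_0$ with
$\gamma(\mathcal D)\ge e^{-2L}$. There is a matrix $\mb0\prec\mb S\preceq\mb I$
with $\det\mb S\ge e^{-8L}$ and $\mb a_j^\top\mb S\mb a_j\le C$ for all $j$.
\end{lemma}
\begin{proof}
Let $\mb\Sigma$ be the covariance of $\gamma(\cdot\mid P)$, with eigenvalues
$\lambda_i$. The relative entropy of this measure with respect to $\gamma$ is
$\log(1/\gamma(P))\le L$. Gaussians maximize entropy for a given covariance, so
\[
\|\bar{\mb x}\|^2+\sum_i(\lambda_i-1-\log\lambda_i)\le2L .
\]
With Lemma~\ref{lem:gauss}(c), this gives the first two claims.

Under $\gamma(\cdot\mid P)$, the variable $1-\ip{\mb a_j}{\mb x-\bar{\mb x}}$ is
nonnegative and log-concave with mean one. By Lemma~\ref{lem:gauss}(d),
$\mb a_j^\top\mb\Sigma\mb a_j\le C$, and
$\mathcal D=\{\mb x:\max_j|\ip{\mb a_j}{\mb x}|\le CL\}$ satisfies
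$\gamma(\mathcal D)\ge\gamma(\bar{\mb x}+\mathcal D)\ge\gamma(P)/2$.

Obtain $\mb S$ from $\mb\Sigma$ by replacing each eigenvalue above $1/2$ by $1$.
Then $\mb S\preceq2\mb\Sigma$. The determinant bound holds because
$\lambda-1-\log\lambda\ge\frac14\log(1/\lambda)$ for $\lambda\le1/2$.
\end{proof}

The next lemma is the anti-concentration inequality. The amount of shrinking it
allows is polylogarithmic in $1/\gamma(P)$. We have not optimized the exponent.

\begin{lemma}\label{lem:dilation}
With $\epsilon_0=cL^{-28}$, we have
$\gamma\big(\bar{\mb x}+(1-\epsilon_0)P_0\big)\ge\gamma(P)/2$.
\end{lemma}
\begin{proof}
Let $\epsilon=c_0L^{-5}$ for a small constant $c_0$, and let
$\delta=\epsilon/\sqrt{20L}$. Put
$K=\operatorname{conv}\{\mb0,\mb a_1,\dots,\mb a_k\}$ and
$H(\mb x)=\max\{\ip{\mb w}{\mb x}:\mb w\in K\cap\delta B\}$. Steps 1 and 2 prove
by contradiction that
\begin{equation}\label{eq:median}
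\gamma(H\le1-\epsilon)\ge1/2 .
\end{equation}

\noindent\textbf{Step 1:}
Suppose that \eqref{eq:median} fails, and let $\mb x,\mb z$ be independent with
law $\gamma$. Since $H$ is $\delta$-Lipschitz, $H(\mb x)\ge1-2\epsilon$ except
with probability $e^{-10L}$. At most $e^{CL^3}$ subspaces are spanned by
$120L^2+1$ or fewer of the $\mb a_j$. Thus, except with probability $e^{-10L}$,
the orthogonal projections on all these subspaces $V$ satisfy
\begin{equation}\label{eq:typical}
\|\mb\Pi_V\mb x\|\le CL^{3/2}.
\end{equation}
Let $\mb x'=\sqrt{1-\epsilon}\,\mb x+\sqrt\epsilon\,\mb z$. The pair
$\mb x,\mb x'$ can be realized as conditionally independent copies given a third
Gaussian vector, so $\P(\mb x,\mb x'\in P_0)\ge\gamma(P_0)^2\ge e^{-8L}$. We can
therefore fix $\mb x\in P_0$ that satisfies \eqref{eq:typical},
$H(\mb x)\ge1-2\epsilon$, and
$\P_{\mb z}(\mb x'\in P_0)\ge e^{-8L}-2e^{-10L}$.

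Let $\mb w=\sum_j\alpha_j\mb a_j$ attain $H(\mb x)$, where $\alpha_j\ge0$ and
$\sum_j\alpha_j\le1$. Since $\|\mb w\|\le\delta$, the event
$\{\mb x'\in P_0,\ |\ip{\mb w}{\mb z}|\le\epsilon\}$ has probability at least
$e^{-8L}-4e^{-10L}\ge e^{-9L}$. On this event the slacks
$s_j=1-\ip{\mb a_j}{\mb x}$ and $s_j'=1-\ip{\mb a_j}{\mb x'}$ are nonnegative, and
\[
\sum_j\alpha_js_j\le1-\ip{\mb w}{\mb x}\le2\epsilon,\qquad
\sum_j\alpha_js_j'\le1-\ip{\mb w}{\mb x'}\le4\epsilon .
\]
Also $\sqrt\epsilon\,|\ip{\mb a_j}{\mb z}|\le\epsilon+s_j+s_j'$. With
$\mb w_j=\alpha_j\mb a_j$, we obtain
\begin{equation}\label{eq:smallball}
\P\Big(\sum_j|\ip{\mb w_j}{\mb z}|\le7\sqrt\epsilon\Big)\ge e^{-9L}.
\end{equation}

\noindent\textbf{Step 2:}
We deduce that the $\mb w_j$ lie near a subspace of low dimension. Let
$J\subset[k]$ be nonempty and $h=56\sqrt\epsilon/|J|$. We claim that at least half
of the $\mb w_j$, $j\in J$, are within distance $2h$ of a subspace spanned by at
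most $60L$ of them.

Draw $R=\lceil60L\rceil$ independent uniform indices from $J$, and consider the
event that $|\ip{\mb w_j}{\mb z}|\le h$ for each index drawn. By
\eqref{eq:smallball} and Markov's inequality, its probability is at least
$e^{-9L}(7/8)^R$. Suppose the claim is false. Then each new vector is, with
probability at least $1/2$, farther than $2h$ from the span of the earlier ones.
In that case its inner product with $\mb z$ has conditional standard deviation
above $2h$, and lies in $[-h,h]$ with probability below $1/2$. The event then has
probability at most $(3/4)^R$. This is impossible because $(7/6)^R>e^{9L}$.

Apply the claim to $J=[k]$, remove the captured indices, and repeat. There are at
most $\log_2k+1\le2L$ rounds. They yield a subspace $V$, spanned by at most
$120L^2$ of the $\mb a_j$, with $\sum_j\dist(\mb w_j,V)\le224L\sqrt\epsilon$.
Applying \eqref{eq:typical} to $V$ and to each $V+\R\mb a_j$ gives
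\[
1-2\epsilon\le\ip{\mb w}{\mb x}
=\ip{\mb w}{\mb\Pi_V\mb x}+\sum_j\ip{\mb w_j-\mb\Pi_V\mb w_j}{\mb x}
\le CL^{3/2}\big(\delta+224L\sqrt\epsilon\big)\le C'\sqrt{c_0}.
\]
This is false for small $c_0$, which proves \eqref{eq:median}.

\noindent\textbf{Step 3:}
By the minimax theorem,
$H(\mb x)=\min_{\mb v}\{\max_{\mb w\in K}\ip{\mb w}{\mb x-\mb v}+\delta\|\mb v\|\}$,
and both terms are nonnegative. Hence \eqref{eq:median} implies
\begin{equation}\label{eq:enlarged}
\gamma\big((1-\epsilon)P_0+\delta^{-1}B\big)\ge1/2 .
\end{equation}
We cover the ball by the packing argument of \cite{KuLi}. Take a maximal family of
disjoint translates of $\mathcal D$ with centers in $rB$. By
Lemma~\ref{lem:gauss}(c) it has at most $e^{r^2/2+2L}$ members, and by maximality
the corresponding translates of $2\mathcal D$ cover $rB$. Choose
$r=CL/(\epsilon\delta)$ and rescale. Then $\delta^{-1}B$ is covered by
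$e^{CL^{23}}$ sets $\mb v+(\epsilon/2)P_0$ with $\|\mb v\|\le1/\delta$.

By \eqref{eq:enlarged}, one of the sets $\mb v+(1-\epsilon/2)P_0$ has measure at
least $e^{-CL^{23}}$. By Lemma~\ref{lem:gauss}(c), so does
$\bar{\mb x}+(1-\epsilon/2)P_0$, with a larger $C$. For $0\le\vartheta\le1$,
log-concavity now gives
\[
\gamma\big(\bar{\mb x}+(1-\vartheta\epsilon/2)P_0\big)
\ge\gamma(P)^{1-\vartheta}e^{-C\vartheta L^{23}}\ge\gamma(P)e^{-C\vartheta L^{23}}.
\]
Take $\vartheta=cL^{-23}$.
\end{proof}

\begin{lemma}\label{lem:holes}
Let $p=e^{-L}$, $d\ge k$ and $np\ge Cd(L+k\log L)$. With probability at least
$1-3e^{-d}$, every $P\in\mathcal P_k$ with $\gamma(P)\ge p$ contains at least
$np/10$ points of a Gaussian design.
\end{lemma}
\begin{proof}
\textbf{Step 1:}
Let $s=\lceil np/(100k)\rceil\ge d$, so that $\binom ns\le e^{CsL}$. By
Lemma~\ref{lem:gauss}(b), with probability at least $1-2e^{-d}$ any $s$ design
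points form a matrix of norm at most $C\sqrt{sL}$. Let $T=C_1\sqrt L$ with $C_1$
large. Then each half-space $\{\ip{\mb u}{\mb x}\ge T\}$ with $\|\mb u\|=1$
contains fewer than $s$ design points, hence at most $np/(100k)$. Its measure is
at most $p/(4k)$.

\noindent\textbf{Step 2:}
Write $P=\{\mb x:\ip{\mb a_j}{\mb x}\le t_j\text{ for all }j\}$, where
$t_j=1+\ip{\mb a_j}{\bar{\mb x}}$. Let $\epsilon_1=\epsilon_0/(3T)$. Choose
\[
\hat{\mb a}_j\in\frac{\epsilon_1}{\sqrt d}\mathbb Z^d\ \text{ with }\
\|\hat{\mb a}_j-\mb a_j\|\le\epsilon_1,\qquad
\hat t_j\in\frac{\epsilon_0}{3}\mathbb Z\cap
\Big[t_j-\frac{2\epsilon_0}3,\,t_j-\frac{\epsilon_0}3\Big],
\]
and let $\hat P$ be the polytope they define. Each of the sets
$(\bar{\mb x}+(1-\epsilon_0)P_0)\setminus\hat P$ and $\hat P\setminus P$ is covered
by $k$ half-spaces as in Step 1, with normals $\pm(\hat{\mb a}_j-\mb a_j)$. Thus
$\gamma(\hat P)\ge p/4$ by Lemma~\ref{lem:dilation}, and $\hat P\setminus P$
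contains at most $np/100$ design points.

\noindent\textbf{Step 3:}
We count the possible $\hat P$. Lemma~\ref{lem:normal} gives
$\|\mb a_j\|\le Ce^{4L}$, so there are at most $e^{CkL}$ choices of $(\hat t_j)$.
Let $\mb M_j=\mb I+\sum_{l\le j}\hat{\mb a}_l\hat{\mb a}_l^\top$ and
$q_j=\hat{\mb a}_j^\top\mb M_{j-1}^{-1}\hat{\mb a}_j$. The same lemma gives
\[
\prod_j(1+q_j)=\det\mb M_k
=\frac{\det(\mb S^{1/2}\mb M_k\mb S^{1/2})}{\det\mb S}
\le\exp\Big(8L+\sum_j\hat{\mb a}_j^\top\mb S\hat{\mb a}_j\Big)\le e^D
\]
with $D=8L+Ck$. The integers $\nu_j=\lceil\log(1+q_j)\rceil$ therefore sum to at
most $D+k$, and there are at most $2^{D+2k}$ such sequences.

Given $\nu_j$ and the earlier vectors, $\hat{\mb a}_j$ lies in the ellipsoid
$\{\mb a:\mb a^\top\mb M_{j-1}^{-1}\mb a\le e^{\nu_j}\}$. This ellipsoid contains
$B$ and has volume at most $e^{(d\nu_j+D)/2}\operatorname{vol}(B)$. The lattice
cubes centered in it lie in its double, so there are at most
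$(C/\epsilon_1)^de^{(d\nu_j+D)/2}$ choices of $\hat{\mb a}_j$. Multiplying these
counts and using $k\le d$, we find at most $\exp(Cd(L+k\log L))$ polytopes
$\hat P$.

Each contains at least $np/8$ design points, except with probability
$e^{-np/32}$. A union bound and Step 2 finish the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

The main work is the balanced case, proved in Appendix~\ref{app:balanced}.

\begin{lemma}\label{lem:balanced}
Let $k\ge1$, $d\ge Ck\log^2(2k)$ and $n\le ck^2d$. For any $n$ points in $\R^d$,
there is a model with $k$ cells of measure $1/k$ such that the points in one cell
span a subspace of dimension at most $d/3$.
\end{lemma}

By Lemma~\ref{lem:sparse}, it suffices to find a member of $\mathcal B$ with a
sparse cell. If $k\pim\ge0.03$, Lemma~\ref{lem:balanced} provides one.

Otherwise, define $\epsilon$ by $\Phi(1+\epsilon)-\Phi(1)=2k\pim$. Then
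$\epsilon\le Ck\pim$, and both components of $\R\setminus[1,1+\epsilon]$ have
measure above $2k\pim$. Let $\mb w$ be a uniform unit vector, $\mb x\ne\mb0$, and
$a=\|\mb x\|/\sqrt d$. By Lemma~\ref{lem:sphere}(a), the density of
$\ip{\mb w}{\mb x}$ at $y\ge1$ is at most $C\phi(y/a)/a\le C$. Hence we can fix
$\mb w$ such that the slab $\{1\le\ip{\mb w}{\mb x}\le1+\epsilon\}$ contains at
most $C\epsilon n\le Cck^2d$ design points.

Project these points on $\mb w^\perp$ and apply Lemma~\ref{lem:balanced} there
with $k-2$ pieces. Let $h$ be the piece of the distinguished cell. Replace it by
the three pieces
\[
h(\mb x),\qquad h(\mb x)+\delta(1-\ip{\mb w}{\mb x}),\qquad
h(\mb x)+\delta(\ip{\mb w}{\mb x}-1-\epsilon).
\]
The new cell of $h$ is the intersection of its old cell with the slab. Its design
points span at most $d/3+1$ dimensions, so it is sparse. As $\delta\downarrow0$,
each cell measure tends to a limit of at least $2k\pim/(k-2)>\pim$. The model
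therefore lies in $\mathcal B$ for small $\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:balanced}}\label{app:balanced}

Let $k_0$ be a large constant. If $k\le k_0$, then $n\le d/3$ for small $c$, and
any model with equal cells will do. Assume $k>k_0$ and put $m=\lfloor k/2\rfloor$.

We use the model $\max_{j\le m}|\ip{\mb u_j}{\mb x}|$ for a frame $(\mb u_j)$. If
$k$ is odd, we add the constant piece whose cell has measure $1/k$. In both cases
all cells have measure $1/k$, and the cell of $\mb u_1$ lies in the cone where
$|\ip{\mb u_1}{\mb x}|$ is maximal. We may thus discard zero points and normalize
the others. We build the frame in stages, and call $\mb x_i$ \emph{alive} if
$|\ip{\mb u_j}{\mb x_i}|\le|\ip{\mb u_1}{\mb x_i}|$ for all $\mb u_j$ chosen so
far. The goal is to leave at most $d/3$ points alive.

For a standard normal $g$, let $\psi(t)=\P(g^2>t)$ and $T=\psi^{-1}$. Since
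$\psi(t+h)\le e^{-h/2}\psi(t)$ for $t,h\ge0$, we have, for $0<q'\le q\le1$,
\begin{equation}\label{eq:quantile}
T(q')\le T(q)+2\log(q/q'),\qquad \P\big(T(q)\le g^2\le T(q)+2\big)\ge q/2 .
\end{equation}

\noindent\textbf{Step 1:}
Choose the first $\lceil m/2\rceil$ vectors as a uniform random frame. The expected
number of alive points is $n/\lceil m/2\rceil$. By Lemma~\ref{lem:sphere}(a), each
$q_i=\psi(d\ip{\mb u_1}{\mb x_i}^2)$ has density at most $C$, so
$\E\sum_{i:\,q_i\le1/k}(kq_i)^{-1/2}\le Cn/k$. Fix a frame for which both
quantities are at most $\alpha kd$, where $\alpha=Cc$ can be made as small as we
wish. Then
\begin{equation}\label{eq:deep}
\#\{i:q_i\le\vartheta^2/k\}\le\alpha\vartheta kd\qquad(0<\vartheta\le1).
\end{equation}

\noindent\textbf{Step 2:}
Suppose that fewer than $m$ vectors have been chosen and that
$N=\vartheta kd>d/3$ points are alive, so $1/(3k)<\vartheta\le\alpha$. Put
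\[
\ell=\log(1/\vartheta),\qquad s=\lceil c_1d/\ell\rceil,\qquad q=C_1s/N,\qquad
T_0=T(\vartheta^2/k)\le C\log k .
\]
We choose $C_1$ large, then $c_1$ small, and then $\alpha$ small. We show that one
more vector kills at least $s/4$ points.

By \eqref{eq:deep}, at least $N/2$ alive points satisfy
$d\ip{\mb u_1}{\mb x_i}^2<T_0$, and we consider only these. Let $W$ be the
orthogonal complement of the current frame, of dimension $d'\in[d/2,d]$. The
projections $\mb y_i$ of these points on $W$ satisfy
$\|\mb y_i\|^2\ge1-kT_0/d\ge1/2$.

Our choice of constants gives $\vartheta^2/k\le q\le\min\{1,1/(\vartheta k)\}$, so
$T_0-6\ell\le T(q)\le T_0$. Let $\mb u$ be a uniform unit vector in $W$. By
\eqref{eq:quantile} and Lemma~\ref{lem:sphere}(a), each
$d'\ip{\mb u}{\mb y_i}^2/\|\mb y_i\|^2$ lies in $[T(q),T(q)+2]$ with probability at
least $c_2q$. Since $c_2qN/2\ge s$, we can fix $\mb u$ and $s$ points for which
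this occurs. As $kT_0^2\le d$, these points satisfy
\[
(T_0-7\ell)/d\le\ip{\mb u}{\mb x_i}^2\le1/4 .
\]
Their components $\mb y_i-\ip{\mb u}{\mb y_i}\mb u$ have norm at least $1/2$ and
span at most $s$ dimensions. Let $\mb v$ be a uniform unit vector in this span. By
Lemma~\ref{lem:sphere}(a) and symmetry, each point has probability at least $1/4$
of satisfying
\[
\ip{\mb v}{\mb x_i}\ip{\mb u}{\mb x_i}\ge0\quad\text{and}\quad
|\ip{\mb v}{\mb x_i}|\ge b:=c_3/\sqrt s .
\]
Fix $\mb v$ for which at least $s/4$ points do so. Let
$a=\sqrt{(T_0-7\ell)_+/d}$, and append
$\mb u'=(a\mb u+b\mb v)/\sqrt{a^2+b^2}$ to the frame. For these points,
\[
d\ip{\mb u'}{\mb x_i}^2\ge d(a^2+b^2)\ge T_0-7\ell+\frac{c_3^2\ell}{2c_1}\ge T_0
\]
when $c_1$ is small. They are therefore no longer alive.

\noindent\textbf{Step 3:}
Repeat Step 2. While $2^{-j-1}<\vartheta\le2^{-j}$, it is used at most
$1+C(j+1)2^{-j}k$ times. Summing over $j$, the number of vectors needed to leave
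at most $d/3$ points alive is at most
$1+\log_2(3k)+C\alpha\log(1/\alpha)k$. This is at most $\lfloor m/2\rfloor$ for
small $\alpha$ and large $k_0$. Complete the frame arbitrarily. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\noindent\textbf{Proof of (a): }
By Lemma~\ref{lem:holes}, every cell of every $\mb\beta^\star\in\mathcal B$
contains more than $kd$ design points. If $\mb\beta$ has the same responses, then
for each $j$ one of its pieces agrees with $\mb\beta_j^\star$ at $d+1$ design
points. Almost surely any $d+1$ design points are affinely independent. Hence all
$k$ distinct blocks of $\mb\beta^\star$ occur in $\mb\beta$.\\

\noindent\textbf{Proof of (b): }
We find a sparse cell and apply Lemma~\ref{lem:sparse}. Let $L_0$ be a large
constant. If $L\le L_0$, then $n\le d/2$ for small $c$, and every cell is sparse.
Assume $L>L_0$.

Let $A\subset\R^m$ have Gaussian measure $p\le1/4$. Let $p_2(\mb Q)$ be the
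probability that two jointly Gaussian standard vectors with cross-covariance
$\mb Q$ both lie in $A$. For a uniform $m$-frame $\mb U$, put
$Z=\P_{\mb U}(\mb U^\top\mb x_i\notin A\text{ for all }i)$. Then $\E Z=(1-p)^n$ and
$\E Z^2=\E(1-2p+p_2(\mb Q))^n$, where $\mb Q=\mb U^\top\mb U'$ for an independent
copy $\mb U'$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:second}
\P(Z>0)^{-1}\le\E\exp\big(2n(p_2(\mb Q)-p^2)_+\big).
\end{equation}

\subsection{The case $L>k\log L$}

Take $m=1$ and $A=[-w,w]$ with $p=\pim$, so that $np\le2cdL$. For a scalar
correlation $q$ we have $p_2(q)\le Cp^2/\sqrt{1-q^2}$. By the Hermite expansion of
the even function $\mb1_A$, the difference $p_2(q)-p^2$ is a power series in $q^2$
with nonnegative coefficients and no constant term. Hence
$p_2(q)-p^2\le Cp^{3/2}q^2$ whenever $q^2\le1-p$.

For large $L_0$ we have $2Cnp^{3/2}\le0.01d$. By Lemma~\ref{lem:sphere}, the
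right-hand side of \eqref{eq:second} is at most
\[
\E e^{0.01dq^2}+e^{2np}\,\P(1-q^2<p)\le0.98^{-1/2}+e^{4cdL}C^dp^{d/8}\le1.1 .
\]
So with probability at least $0.9$ some slab $\{|\ip{\mb u}{\mb x}|\le w\}$ is
empty. Take a convex piecewise linear function of $\ip{\mb u}{\mb x}$ with
breakpoints $\pm w$ and $k-3$ further breakpoints that split $(w,\infty)$ into
intervals of equal measure. Since $k\le L$ and $\pim=e^{1-L}$, it belongs to
$\mathcal B$.

\subsection{The case $L\le k\log L$}

Here $k$ is large and $n\pim\le2ckd\log L$. Define $t$ by $\Phi(t)^{k-1}=\pim$.
For any frame, the model
\begin{equation}\label{eq:hard}
\max\{t,\ip{\mb u_1}{\mb x},\dots,\ip{\mb u_{k-1}}{\mb x}\}
\end{equation}
has one cell of measure $\pim$ and $k-1$ cells of equal measure, so it lies in
$\mathcal B$. We make the first cell sparse.

Put $\eta=\phi(t)/\Phi(t)$. Since $-\log\Phi(t)=(L-1)/(k-1)$, the Gaussian tail
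bounds give $t^2\le2L$ and $\eta\asymp(1+|t|)\min(L/k,1)$. Therefore
\begin{equation}\label{eq:hazard}
\eta\le C\sqrt L,\qquad c_1L/\log L\le k\eta\le CL^{3/2}.
\end{equation}
Both $\phi$ and $\Phi$ vary by at most a constant factor within distance
$L^{-1/2}$ of $t$. Let
\[
r=\lfloor k/L\rfloor,\qquad m=k-1-r\ge k/2,\qquad t'=t+L^{-3/2},\qquad
A=(-\infty,t']^m .
\]
By the concavity of $\log\Phi$, we have
$p\le\pim\Phi(t)^{-r}\exp(k\eta L^{-3/2})\le C\pim$.\\

\noindent\textbf{Step 1:}
We show that $p_2(\mb Q)\le pL^{-7}$ whenever $\mb I-\mb Q^\top\mb Q$ has at least
$m/2$ eigenvalues not smaller than $1/L$.

Let $\mb\Pi$ be the projection on the corresponding eigenvectors, and let
$\mb R=\mb I-\mb\Pi/L\succeq\mb Q^\top\mb Q$. Since $\mb Q\mb R^{-1/2}$ is a
contraction, there is a Markov chain $\mb g'\to\mb g''\to\mb g$ of standard
Gaussian vectors with $\E\mb g''\mb g'^\top=\mb R^{1/2}$ and
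$\E\mb g\mb g'^\top=\mb Q$. Conditioning on $\mb g''$ and applying the
Cauchy--Schwarz inequality gives $p_2(\mb Q)^2\le p\,p_2(\mb R)$.

Now let $\mb g\sim\gamma(\cdot\mid A)$ and $\mb z\sim\gamma$ be independent. Then
$p_2(\mb R)/p=\P(\tilde{\mb g}\in A)$, where
\[
\tilde{\mb g}=\mb g-L^{-1}\mb\Pi\mb g+\sqrt{2L^{-1}-L^{-2}}\;\mb\Pi\mb z .
\]
Since $\operatorname{tr}\mb\Pi\ge m/2$ and $\|\mb\Pi\mb1\|^2\le m$, the set
$J_0=\{j:\Pi_{jj}\ge1/4,\ |(\mb\Pi\mb1)_j|\le3\}$ has at least $m/3-m/9$ elements.
The coordinates of $\mb g$ are independent, with a common mean of size at most
$C\sqrt L$. They are sub-Gaussian with variance proxy one, because each
exponential tilt of their law is a truncated Gaussian of variance at most one.
Hence $|(\mb\Pi\mb g)_j|\le C\sqrt L$ for all $j\in J_0$, except with probability
$2me^{-2L}\le2e^{-L}$.

Let $J=\{j\in J_0:g_j\ge t'-L^{-1/2}\}$. Outside the exceptional event,
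$\tilde{\mb g}\in A$ forces $(\mb\Pi\mb z)_j\le C$ for all $j\in J$. Given
$\mb g$, the function $\sum_{j\in J}((\mb\Pi\mb z)_j-C)_+$ of $\mb z$ is
$\sqrt{|J|}$-Lipschitz and has mean at least $c_2|J|$. It therefore vanishes with
probability at most $e^{-c_3|J|}$. By \eqref{eq:hazard}, $|J|$ is binomial with
mean at least $c_4\sqrt L/\log L$. Thus
\[
\P(\tilde{\mb g}\in A)\le2e^{-L}+e^{-c_5\sqrt L/\log L}\le L^{-14}
\]
for large $L_0$, which proves the claim.\\

\noindent\textbf{Step 2:}
Apply \eqref{eq:second} to the first $d_1=\lfloor d/2\rfloor$ coordinates of the
design. The Gram determinant of the columns of $\mb U$ and $\mb U'$ is
\[
\det(\mb I-\mb Q^\top\mb Q)=\prod_{j\le m}
\dist\big(\mb u'_j,\operatorname{span}(\mb U,\mb u'_1,\dots,\mb u'_{j-1})\big)^2 .
\]
Lemma~\ref{lem:sphere}(b), applied conditionally to each factor, bounds its moment
of order $-d_1/8$ by $C^{md_1}$. If the hypothesis of Step 1 fails, the
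determinant is at most $L^{-m/2}$. This has probability at most
$(CL^{-1/16})^{md_1}\le e^{-c_6kd\log L}$. Since $np\le Cckd\log L$, for small $c$
we obtain
\[
\P(Z>0)^{-1}\le e^{2npL^{-7}}+e^{2np-c_6kd\log L}\le e^D,\qquad D=kdL^{-6}+1 .
\]

We boost this probability by concentration, an idea due to Frieze \cite{Fri}. By
Lemma~\ref{lem:gauss}(a), with probability at least $0.98$ the $n\times d_1$ data
matrix is within Frobenius distance $C\sqrt D$ of a matrix with $Z>0$. Take a
frame $\mb u_1,\dots,\mb u_m$ that maps all rows of the latter outside $A$, and
let $I=\{i:\max_{j\le m}\ip{\mb u_j}{\mb x_i}\le t\}$. Each row indexed by $I$ has
moved by at least $L^{-3/2}$. For large $L_0$ and $d\ge CL^5$, it follows that
\[
|I|\le CDL^3\le\frac{kd}{128L^2}\le(r+1)s,\qquad
s=\Big\lfloor\frac d{64L}\Big\rfloor .
\]

\noindent\textbf{Step 3:}
Split $I$ into $r+1$ groups of size at most $s$. We can choose these groups as a
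function of the first $d_1$ coordinates, so the other coordinates remain
independent Gaussians. We use those coordinates to cut off the first $r$ groups in
turn.

Restrict the points of the current group to the other coordinates, and project
away the vectors chosen for earlier groups. This gives a standard Gaussian matrix
$\mb G$ with at most $s$ rows, in a space of dimension at least $d/4$. By
Lemma~\ref{lem:gauss}(b), its least singular value is at least $\sqrt d/4$, except
with probability $2e^{-d/128}$. The unit vector along
$\mb G^\top(\mb G\mb G^\top)^{-1}\mb1$ then has inner product at least
$\frac14\sqrt{d/s}\ge2\sqrt L>t$ with every point of the group. Append it to the
frame. For an empty group, append any unit vector of that space.

The frame now has $k-1$ vectors, and the first cell of \eqref{eq:hard} contains at
most $s\le d/2$ design points. The failure probability is at most
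$0.02+2ke^{-d/128}\le0.1$. \qed

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

We work on three events, which together have probability at least $1-6e^{-d}$.
The first is that of Lemma~\ref{lem:holes}. The second is that the matrix with
rows $\mb\xi_i^\top$ has norm at most $2\sqrt n$. The third is that, for a small
constant $c_1$,
\begin{equation}\label{eq:slabs}
\#\{i:|\ip{\mb\xi_i}{\mb v}|\le c_1\pim\}\le n\pim/120
\qquad\text{for all unit }\mb v\in\R^{d+1}.
\end{equation}
This follows from Lemma~\ref{lem:vc}, since these slabs have measure at most
$Cc_1\pim$ and VC dimension $O(d)$.\\

\noindent\textbf{Step 1:}
Let $E=\{i:\max_l|\ip{\mb\xi_i}{\mb\beta_l^0-\mb\beta_l^\star}|\ge\tau/2\}$. The
norm bound gives $|E|\le16n(\kappa\rho/\tau)^2=64c^2\pim^4n$. The polytope
\[
P_j=\{\mb x:\ip{\mb\xi}{\mb\beta_j^\star-\mb\beta_l^\star}\ge2\tau
\text{ for all }l\ne j\}
\]
has measure at least $\pim-2k\tau\phi(0)/\kappa\ge\pim/e$. It therefore contains at
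least $n\pim/30$ design points, and those not indexed by $E$ are indexed by $I_j$.
Conversely, each $i\in I_j\setminus E$ satisfies
$y_i=\ip{\mb\xi_i}{\mb\beta_j^\star}+z_i$. For small $c$ and every unit $\mb v$,
\eqref{eq:slabs} and the norm bound give
\[
\frac1n\sum_{i\in I_j\setminus E}|\ip{\mb\xi_i}{\mb v}|\ge\frac{c_1\pim^2}{60},
\qquad
\frac1n\sum_{i\in E}|\ip{\mb\xi_i}{\mb v}|\le2\sqrt{|E|/n}\le\frac{c_1\pim^2}{120}.
\]
Set $c'=c_1/120$ and $F_j(\mb b)=n^{-1}\sum_{i\in I_j}|y_i-\ip{\mb\xi_i}{\mb b}|$.
The triangle inequality now yields
\begin{equation}\label{eq:sharp}
F_j(\mb b)-F_j(\mb\beta_j^\star)\ge\lambda\|\mb b-\mb\beta_j^\star\|-2\sigma
\qquad\text{for all }\mb b\in\R^{d+1}.
\end{equation}

\noindent\textbf{Step 2:}
The update \eqref{eq:update} is a subgradient step for the convex function $F_j$,
whose subgradients have norm at most $2$. With
$e_t=\|\mb\beta_j^t-\mb\beta_j^\star\|$, \eqref{eq:sharp} gives
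\[
e_{t+1}^2\le e_t^2-2\mu_t(\lambda e_t-2\sigma)+4\mu_t^2 .
\]
Suppose that $e_t\le r_t$, which holds for $t=0$, and recall that
$\sigma\le\lambda r_t/8$. The right-hand side is convex in $e_t$. It is at most
$3\lambda^2r_t^2/8$ at $e_t=0$, and at most $(1-\lambda^2/8)r_t^2$ at $e_t=r_t$.
Hence $e_{t+1}^2\le(1-\lambda^2/8)r_t^2\le r_{t+1}^2$, and the theorem follows by
induction. \qed

\end{document}
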